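# Exact almost sure behaviour of the uniform error of a kernel estimator of the conditional tail-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goegebeur, Guillou and Stupfler (2015) gave sufficient conditions for the uniform strong consistency of a kernel Hill estimator, and an upper bound on its rate. We give a necessary and sufficient condition for uniform strong consistency. We also determine the almost sure upper limit of the uniform error, bias included, under every bounded normalisation. Both results are series tests, and need no monotonicity or continuity of the bandwidths and thresholds. We assume an i.i.d. sample, a Hölder kernel, uniformly regularly varying tails with a continuous index, and a covariate density bounded away from zero and infinity. The intensity of exceedances must vary by at most a bounded factor around each smoothing window. Under growth conditions on the local number of exceedances and on the bandwidth, we deduce a law of the logarithm, a sharp bound holding simultaneously over bandwidths and thresholds, and, for locally homogeneous intensities, an Erdős–Rényi law.

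**AMS Subject Classifications:** 62G32, 62G20, 60F15.

**Keywords:** Conditional tail-index, kernel estimation, series test, law of the logarithm.

## 1 Introduction

Insurance claims, rainfall amounts and financial losses are commonly modelled by a survival function $y^{-1/\gamma}L(y)$, with $L$ slowly varying. Extrapolation beyond the largest observation then rests on an estimate of the tail-index $\gamma>0$, most often that of Hill [13]. Deheuvels *et al.* [2] characterised the numbers of order statistics for which Hill's estimator is strongly consistent.

When the response $Y$ comes with a covariate $X$, the tail-index becomes a function $\gamma(x)$. Estimators for random covariates are due to Wang and Tsai [21], Daouia *et al.* [1] and Gardes and Stupfler [9], the last of whom prove uniform weak consistency. Goegebeur, Guillou and Schorgen [10] proposed a kernel average of the log-excesses over a local threshold. Our starting point is the study of that estimator by Goegebeur, Guillou and Stupfler [11]. Let $k$ denote the order of the expected number of exceedances in a window of radius $h$. They prove uniform strong consistency when $k/\log n\to\infty$, and the almost sure bound $O(\sqrt{\log n/k})$ under a bias condition. They require every component of the model to be Hölder continuous and the threshold to oscillate little with $x$. For a tail-index varying in time, see de Haan and Zhou [12] and Li and Peng [15]. The latter obtain a uniform rate and confidence bands for dependent data, which we do not consider.

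More precise almost sure results exist for kernel estimators that involve no diverging threshold. Exact constants were found by Stute [18] and Einmahl and Mason [6], and uniformly in the bandwidth by Varron and Van Keilegom [20]. These results concern monotone bandwidths, or monotone bandwidth bounds, with $\log(1/h)/\log\log n\to\infty$. Einmahl and Mason [7] and Portier [17] cover wider ranges of bandwidths, without the exact constant. For densities, windows containing of order $\log n$ points are treated by Deheuvels and Mason [3] and Varron [19]. Each of the exact results addresses one regime, and we know of none for the uniform error of the estimator of [10].

We prove one formula (Theorem 2) for the almost sure upper limit of the normalised uniform error. Its assumptions, (SP), (R), (K) and (T) below, are weaker than those of [11]. They include no growth condition on $k$, no bias condition, and no monotonicity or continuity of the tuning parameters. The formula gives a criterion for uniform strong consistency and shows when the rate of [11] holds. For polynomial bandwidths and negligible bias, it leads to the constant in that rate. When $\gamma$ is smoother than another component of the model, our bound can improve on the best one allowed by [11] by a power of $n$.

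Several ideas are borrowed. Counting the geometric blocks visited by an irregular sequence goes back to the law of the iterated logarithm along subsequences (Weber [22]). Blocking, discretisation and Poissonisation are used as in [3, 6]. Our lower bound uses averages of truncated likelihood ratios, a device from minimax testing (Dümbgen and Spokoiny [5], Ingster and Suslina [14]). That the centring of the estimator is an average over the window, so that its bias needs no factor $\log n$, was observed in [15, Remark 3.3].

Section 2 contains the results and Section 3 their proofs. The Appendix collects five lemmas. Numbered statements of [11] are quoted from its first preprint version.

## 2 Main results

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, whose law is $P$. Write $B(x,h)$ for the closed balls of a norm on $\mathbb R^d$, and $B=B(0,1)$. Fix a compact set $\Omega\subset\mathbb R^d$ and a compact neighbourhood $\Omega'$ of $\Omega$.

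**(SP)** $X$ has a density $f$. For $x\in\Omega'$ and $y\ge1$, the conditional survival function of $Y$ is $\bar F(y|x)=y^{-1/\gamma(x)}L(y|x)$, with $\gamma(x)>0$ and $L(\cdot|x)$ slowly varying.

**(R)** On $\Omega'$, $f$ is bounded away from $0$ and $\infty$, and $\gamma$ is continuous. For each $t>0$, $L(ty|x)/L(y|x)\to1$ uniformly on $\Omega'$ as $y\to\infty$.

**(K)** $K$ is a probability density supported in $B$, Hölder continuous on $\mathbb R^d$ with exponent $\eta_K\in(0,1]$.

A *configuration* is a quadruple $\tau=(n,x,h,\omega)$ consisting of a sample size, a point of $\Omega$, a bandwidth $h\in(0,1)$ and a threshold $\omega>1$. With $\log_+y=\log(y\vee1)$, the estimator is

$$
\hat\gamma_\tau=\frac{\sum_{i=1}^nK((x-X_i)/h)\log_+(Y_i/\omega)}{\sum_{i=1}^nK((x-X_i)/h)\mathbb 1_{\{Y_i>\omega\}}}.\tag{1}
$$

We set $\hat\gamma_\tau=+\infty$ if the denominator vanishes. The size and the shape of the local intensity of exceedances are described by

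$$
k_\tau=nh^df(x)\bar F(\omega|x),\qquad q_\tau(v)=\frac{f(x-hv)\bar F(\omega|x-hv)}{f(x)\bar F(\omega|x)}.
$$

Let $\gamma_\tau$ be the expectation of the numerator of (1) divided by that of its denominator. The bias and variance terms are

$$
b_\tau=\gamma_\tau-\gamma(x),\qquad \sigma_\tau^2=\frac{\gamma^2(x)}{k_\tau}\,\frac{\int K^2q_\tau}{(\int Kq_\tau)^2}.
$$

A *scheme* is a sequence of nonempty, nonrandom sets $\mathcal T_n$ of configurations with sample size $n$. We put $\mathcal T=\bigcup_n\mathcal T_n$. The setting of [11] is the *standard scheme* $\mathcal T_n=\{(n,x,h_n,\omega_{n,x}):x\in\Omega\}$. Limits of quantities indexed by $\tau$ are taken as $n\to\infty$, uniformly in $\tau\in\mathcal T_n$, and we discard finitely many $n$ whenever convenient.

**(T)** We have $h\to0$ and $\omega\to\infty$, while $1/h$ and $\omega$ are bounded on each $\mathcal T_n$. There is a constant $D$ such that $1/D\le q_\tau\le D$ on $B(0,2)$ for all $\tau\in\mathcal T$.

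The hypotheses of either theorem of [11] imply these four conditions. Indeed, inequality (5) there and Dini's theorem give the uniformity in (R), and relations (2) and (3) there give $q_\tau\to1$ uniformly. Our conditions also allow $f$ and $L(y|\cdot)$ to be discontinuous.

Partition the configurations into *cells*, according to the values of

$$
j=\lfloor\log_2n\rfloor,\qquad l=\lfloor\log_2(1/h)\rfloor,\qquad \lfloor\log_2\omega\rfloor,\qquad \lfloor2^lx\rfloor\in\mathbb Z^d,
$$

where $\log_2$ is the logarithm to base 2. For $\varphi:\mathcal T\to[0,\infty)$, let

$$
\Sigma(\varphi_\tau)=\sum_{\Gamma}\ \sup_{\tau\in\Gamma\cap\mathcal T}e^{-\varphi_\tau},
$$

the sum being over the cells $\Gamma$ that meet $\mathcal T$. Each $\mathcal T_n$ meets finitely many cells, so discarding finitely many $n$ does not affect convergence. Finally, put

$$
\ell_\tau=d\log(1/h)+2\log\log n.
$$

**Theorem 1.** *Assume (SP), (R), (K) and (T). Then $\sup_{\tau\in\mathcal T_n}|\hat\gamma_\tau-\gamma(x)|\to0$ almost surely if and only if*

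$$
\Sigma(\varepsilon k_\tau)<\infty\quad\text{for every }\varepsilon>0.\tag{2}
$$

*Condition (2) holds in particular when $k_\tau/\ell_\tau\to\infty$.*

The condition $k_\tau/\log n\to\infty$ forces $nh^d\to\infty$, and hence $k_\tau/\ell_\tau\to\infty$. Theorem 1 therefore contains Theorem 1 of [11], without the two conditions imposed there on the oscillation of the threshold.

No condition on $\inf_{\mathcal T_n}k_\tau$ alone can replace (2). For example, take $X$ uniform on $[0,1]^d$, $\Omega=[1/4,3/4]^d$, $\bar F(y|x)=1/y$ and $h_n=n^{-1/(2d)}$. Fix $x_0\in\Omega$ and choose the thresholds so that $k_\tau=\log^2(\log n+\|x-x_0\|/h_n)$. The series in (2) is at most a constant times $\sum_j\sum_{i\in\mathbb Z^d}\exp(-c\varepsilon\log^2(j+\|i\|))$ for some $c>0$, so it converges. The choice $k_\tau=(\log\log n)^2$ has the same infimum, and the series diverges.

To describe the size of the error, let $\xi$ be a standard exponential variable. For a positive function $q$ on $B$, define

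$$
\Phi_q(\theta,u)=\int_B\big(1-\mathbb Ee^{\theta K(v)(\xi-1-u)}\big)q(v)\,dv,\qquad \iota_q(u)=\sup_{\theta\in\mathbb R}\Phi_q(\theta,u).
$$

The expectation equals $e^{-\theta K(v)(1+u)}/(1-\theta K(v))$ if $\theta K(v)<1$, and is infinite otherwise. Set

$$
I_\tau(u)=k_\tau\,\iota_{q_\tau}(u),\qquad J_\tau(r)=\inf\{I_\tau(u):u>-1,\ |b_\tau+\gamma_\tau u|\ge r\}.
$$

The next theorem is our main result.

**Theorem 2.** *Assume (SP), (R), (K) and (T). Let $\tau\mapsto r_\tau$ be any positive bounded function on $\mathcal T$. Then, almost surely,*

$$
\limsup_{n\to\infty}\ \sup_{\tau\in\mathcal T_n}\frac{|\hat\gamma_\tau-\gamma(x)|}{r_\tau}=\inf\big\{\lambda>0:\Sigma\big(J_\tau(\lambda r_\tau)\big)<\infty\big\},\tag{3}
$$

*where $\inf\emptyset=\infty$. If $r_\tau\to0$, then $J_\tau(\lambda r_\tau)$ may be replaced in (3) by*

$$
\frac{(\lambda r_\tau-|b_\tau|)_+^2}{2\sigma_\tau^2}.\tag{4}
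$$

Finding an exact almost sure constant thus reduces to counting cells. We first do this for schemes that contain many bandwidths and thresholds.

**Corollary 1.** *Assume (SP), (R), (K), (T) and $k_\tau/\ell_\tau\to\infty$. Then, almost surely,*

$$
\limsup_{n\to\infty}\ \sup_{\tau\in\mathcal T_n}\frac{|\hat\gamma_\tau-\gamma(x)|}{|b_\tau|+\sigma_\tau\sqrt{2\ell_\tau}}\le1.
$$

*Equality holds if $\Omega$ has nonempty interior and there are $\varepsilon>0$, $h_n$ and $\omega_{n,x}$ such that $\mathcal T_n$ contains every $(n,x,h_n,\omega)$ with $x\in\Omega$ and $\omega_{n,x}\le\omega\le n^\varepsilon\omega_{n,x}$.*

The bound applies to any data-driven local bandwidth and threshold that, almost surely, eventually stay in such a scheme. The equality holds however slowly $h_n$ tends to zero, subject to (T). One of the two terms $\log\log n$ in $\ell_\tau$ comes from the sample sizes. The other comes from the thresholds, as it does for Hill's estimator (Drees and Kaufmann [4]).

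For the standard scheme we also obtain limits, and not only upper limits. We write $\iota_1$ for $\iota_q$ with $q\equiv1$.

**Theorem 3.** *Assume (SP), (R), (K) and (T) for a standard scheme. Suppose that $\Omega$ has nonempty interior and that $\ell_n=d\log(1/h_n)$ satisfies $\ell_n/\log\log n\to\infty$.*

*(i) If $k_\tau/\ell_n\to\infty$, then*

$$
\sup_{x\in\Omega}\frac{|\hat\gamma_\tau-\gamma(x)|}{|b_\tau|+\sigma_\tau\sqrt{2\ell_n}}\to1\quad\text{almost surely.}
$$

*(ii) If $k_\tau/\ell_n\to\kappa\in(0,\infty)$ and $\sup_B|q_\tau-1|\to0$, then*

$$
\sup_{x\in\Omega}\Big|\frac{\hat\gamma_\tau}{\gamma(x)}-1\Big|\to u_\kappa:=\sup\{u\ge0:\kappa\,\iota_1(u)\le1\}\quad\text{almost surely.}
$$

*The limit $u_\kappa$ is positive. It is finite if and only if $\kappa\,\mathrm{Leb}\{K>0\}>1$.*

We now return to the normalisation $v_n(x)=\sqrt{nh_n^d\bar F(\omega_{n,x}|x)/\log n}$ used in [11].

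**Corollary 2.** *Assume (SP), (R), (K) and (T) for a standard scheme with $\inf_\Omega v_n\to\infty$.*

*(i) We have $\sup_\Omega v_n(x)|\hat\gamma_\tau-\gamma(x)|=O(1)$ almost surely if and only if $\sup_\Omega v_n(x)|b_\tau|=O(1)$.*

*(ii) Suppose that $\Omega$ is the closure of its interior, $f$ is continuous on $\Omega$ and $\sup_B|q_\tau-1|\to0$. If $\sup_\Omega v_n(x)|b_\tau|\to0$ and $\log(1/h_n)/\log n\to a\ge0$, then*

$$
\sup_{x\in\Omega}v_n(x)|\hat\gamma_\tau-\gamma(x)|\to\sqrt{2da}\,\|K\|_2\max_{x\in\Omega}\frac{\gamma(x)}{\sqrt{f(x)}}\quad\text{almost surely.}
$$

To compare part (i) with Theorem 2 of [11], consider the following condition.

**(A)** On $\Omega'$, $L(y|x)=c_L(x)\exp(\int_1^y\alpha(t|x)\,dt/t)$, and $\bar\alpha(y|x)=\sup_{t\ge y}|\alpha(t|x)|$ tends to $0$ uniformly as $y\to\infty$.

Under (A), Lemma 1 gives a constant $C$ such that

$$
|b_\tau|\le\sup_{z\in B(x,h)}\big\{|\gamma(z)-\gamma(x)|+C\bar\alpha(\omega|z)\big\}.\tag{5}
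$$

Hence the hypotheses of Theorem 2 of [11] imply $\sup_\Omega v_n|b_\tau|=O(1)$. The bound (5) involves neither the regularity of $f$, $c_L$ and the threshold, nor a factor $\log\omega$.

This can change the polynomial order of the rate. Suppose that $\bar\alpha(y|x)\asymp y^{-\rho/\gamma(x)}$ for some $\rho>0$, that $c_L\asymp1$, and that $\gamma$ is $\eta_\gamma$-Hölder. Consider the oracle tuning

$$
\epsilon_n=\Big(\frac{\log n}{n}\Big)^{1/(2+1/\rho+d/\eta_\gamma)},\qquad h_n=\epsilon_n^{1/\eta_\gamma},\qquad\omega_{n,x}=\epsilon_n^{-\gamma(x)/\rho}.
$$

Since $L\asymp1$ and $h_n^{\eta_\gamma}\log\omega_{n,x}\to0$, (T) holds. Also $v_n\asymp1/\epsilon_n$ and $b_\tau=O(\epsilon_n)$, so the uniform error is $O(\epsilon_n)$ almost surely. In contrast, condition (7) of [11] forces $\bar F(\omega_{n,x}|x)=O(v_n^{-1/\rho})$ and $h_n=O(v_n^{-1/\eta_0})$, where $\eta_0$ is the smallest of the Hölder exponents of $f$, $\gamma$, $\log c_L$ and $\alpha$. Whatever the tuning, the bound in [11] is then no better than $(\log n/n)^{1/(2+1/\rho+d/\eta_0)}$.

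## 3 Proofs of the main results

Conditions (SP), (R), (K) and (T) are in force from now on. The letter $U$ denotes a compact subinterval of $(-1,\infty)$ with $0$ in its interior, and $U^*=U\setminus\{0\}$. Positive constants $c,C$ may change from line to line. They may depend on $U$ but not on $\tau$ or $u$, and $\asymp$ means that a ratio lies between two such constants. Probabilities of uncountable unions are outer probabilities. Put

$$
p_\tau=k_\tau/n,\qquad V_\tau=B(x,h)\times(\omega,\infty),
$$

$$
W_\tau=K\Big(\frac{x-X}{h}\Big)\mathbb 1_{\{Y>\omega\}},\qquad Z_\tau=\frac{\log_+(Y/\omega)}{\gamma_\tau},\qquad G_{\tau,u}=W_\tau(Z_\tau-1-u).
$$

We regard the last three as functions of $(X,Y)$. By the definition of $\gamma_\tau$,

$$
\mathbb EG_{\tau,u}=-u\,\mathbb EW_\tau=-u\,p_\tau\int Kq_\tau.\tag{6}
$$

For $u\ne0$, let

$$
E_\tau(u)=\Big\{u\sum_{i=1}^nG_{\tau,u}(X_i,Y_i)\ge0\Big\}.
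$$

This event occurs when the denominator of (1) vanishes. Otherwise it means that $\hat\gamma_\tau/\gamma_\tau-1\ge u$ if $u>0$, and that $\hat\gamma_\tau/\gamma_\tau-1\le u$ if $u<0$. The central step is a two-sided Borel–Cantelli statement for these events.

**Proposition 1.** *Let $\mathcal S\subset\mathcal T\times U^*$. For each cell $\Gamma$, let $t_\Gamma=\inf\{I_\tau(u):(\tau,u)\in\mathcal S,\ \tau\in\Gamma\}$. Let $A_n$ be the union of the events $E_\tau(u)$ with $(\tau,u)\in\mathcal S$ and $\tau\in\mathcal T_n$. Let $\delta\in(0,1)$.*

*(i) If $\sum_\Gamma e^{-(1-\delta)t_\Gamma}<\infty$, then almost surely only finitely many $A_n$ occur.*

*(ii) If $\sum_\Gamma e^{-(1+\delta)t_\Gamma}=\infty$, then almost surely infinitely many $A_n$ occur.*

**Proof of Proposition 1.** A cell involves finitely many sample sizes, so (i) follows from Lemma 3 and the Borel–Cantelli lemma.

For (ii), choose in each cell with $t_\Gamma<\infty$ one pair of $\mathcal S$ with $I_\tau(u)\le t_\Gamma+1$. Enumerate these pairs as $(\tau_i,u_i)$, with sample sizes $n_i$, exponents $I_i$ and events $E_i$. Then $n_i\to\infty$ and $\sum_ie^{-(1+\delta)I_i}=\infty$. The event $\limsup_iE_i$ is invariant under finite permutations of the observations. By the Hewitt–Savage law, it suffices to show that it has positive probability.

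If $I_i\not\to\infty$, Lemma 4(ii) gives $\limsup_i\mathbb P(E_i)>0$, which is enough. Assume therefore that $I_i\to\infty$. For integers $t$, the sets $\mathcal N_t=\{i:t-1\le I_i<t\}$ are finite and disjoint. Since the series diverges,

$$
|\mathcal N_t|\ge e^{(1+\delta/2)t}\quad\text{for infinitely many }t.\tag{7}
$$

Apply Lemma 4(i), with $\delta/4$ in place of $\delta$, to obtain functions $\phi_i$ and likelihood ratios $\Lambda_i$. Set

$$
F_i=\Lambda_i\mathbb 1_{E_i}\mathbb 1_{\{\Lambda_i\le e^{(1+\delta/4)I_i}\}},\qquad \Xi_t=\frac1{|\mathcal N_t|}\sum_{i\in\mathcal N_t}F_i.
$$

Then $\mathbb E\Xi_t\to1$ along the integers in (7).

For $i,i'\in\mathcal N_t$ we have two bounds on $\mathbb EF_iF_{i'}$. The truncation gives $\mathbb EF_iF_{i'}\le e^{(1+\delta/4)t}$. Next, $|e^{\phi_i}-1|\le C|u_i|\mathbb 1_{V_{\tau_i}}$, and $k_{\tau_i}u_i^2\le Ct$ by Lemma 2(i). With the overlap $\pi$ of Lemma 5, it follows that

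$$
\mathbb EF_iF_{i'}\le\mathbb E\Lambda_i\Lambda_{i'}=\Big(1+\frac{\operatorname{Cov}(e^{\phi_i},e^{\phi_{i'}})}{\mathbb Ee^{\phi_i}\,\mathbb Ee^{\phi_{i'}}}\Big)^{n_i\wedge n_{i'}}\le\exp\big(Ct\,\pi(\tau_i,\tau_{i'})\big).
$$

The $\tau_{i'}$ lie in distinct cells. By Lemma 5, for each $i$ at most $Ct^C$ indices $i'$ satisfy $\pi(\tau_i,\tau_{i'})\ge t^{-2}$. Use the first bound for these indices and the second for the others. Along (7), this gives

$$
\mathbb E\Xi_t^2\le e^{C/t}+Ct^Ce^{-\delta t/4}\to1.
$$

By the Cauchy–Schwarz inequality, $\mathbb P(\bigcup_{i\in\mathcal N_t}E_i)\ge(\mathbb E\Xi_t)^2/\mathbb E\Xi_t^2\to1$. Hence almost surely infinitely many of these unions occur, and so do infinitely many $E_i$. ∎

The second proposition provides a deviation at every large sample size.

**Proposition 2.** *Let $\delta\in(0,1)$ and $\log N_n/\log\log n\to\infty$. For each $n$, take $N_n$ pairs $(\tau,u)\in\mathcal T_n\times U^*$ whose sets $V_\tau$ are disjoint and which satisfy $I_\tau(u)\le(1-\delta)\log N_n$. Then almost surely, for all large $n$, at least one of the $N_n$ events $E_\tau(u)$ occurs.*

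**Proof of Proposition 2.** The configurations $(m,x,h,\omega)$ with $(n,x,h,\omega)\in\mathcal T_n$ and $n/2\le m\le n$ form a scheme satisfying (T), so Lemma 4(ii) applies to them. Replacing $n$ by $m$ multiplies $I_\tau(u)$ by $m/n\le1$.

Now replace the sample size $n$ by an independent Poisson variable $\nu$ with mean $n$. The $N_n$ events become independent. Since $\mathbb P(n/2\le\nu\le n)\ge c$, each has probability at least $cN_n^{-(1+\delta)(1-\delta)}$. The probability that none occurs is thus at most $\exp(-cN_n^{\delta^2})$. As $\mathbb P(\nu=n)\ge c/\sqrt n$, the corresponding probability for the original sample is at most $C\sqrt n\exp(-cN_n^{\delta^2})$, which is summable. ∎

**Proof of Theorem 2.** Let $\lambda^*$ be the right-hand side of (3), and put

$$
u_\tau^\pm(\lambda)=\frac{\pm\lambda r_\tau-b_\tau}{\gamma_\tau},\qquad\text{so that}\qquad1+u^-_\tau(\lambda)=\frac{\gamma(x)-\lambda r_\tau}{\gamma_\tau}.
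$$

If $|b_\tau|\ge\lambda r_\tau$, then $J_\tau(\lambda r_\tau)=I_\tau(0)=0$. Otherwise $u_\tau^-(\lambda)<0<u_\tau^+(\lambda)$, and Lemma 2(iii) gives

$$
J_\tau(\lambda r_\tau)=I_\tau(u_\tau^+(\lambda))\wedge I_\tau(u_\tau^-(\lambda)),\tag{8}
$$

where the second term is omitted if $\lambda r_\tau\ge\gamma(x)$. Moreover, if $\lambda_1<\lambda_2$ and $|b_\tau|<\lambda_1r_\tau$, then

$$
\frac{u_\tau^\pm(\lambda_2)}{u_\tau^\pm(\lambda_1)}\ge1+\frac{\lambda_2-\lambda_1}{2\lambda_1}.\tag{9}
$$

*Upper bound.* Let $\lambda^*<\lambda_1<\lambda_2<\lambda_3$. The series at $\lambda_1$ converges, so $|b_\tau|<\lambda_1r_\tau$ on $\mathcal T_n$ for all large $n$. Let $\mathcal S$ consist of all pairs $(\tau,u_\tau^+(\lambda_2))$, together with the pairs $(\tau,u_\tau^-(\lambda_2))$ for which $\lambda_3r_\tau<\gamma(x)$.

For the latter pairs, $1+u_\tau^-(\lambda_2)\ge(1-\lambda_2/\lambda_3)\gamma(x)/\gamma_\tau$. Since $r_\tau$ is bounded and $b_\tau\to0$, we have $\mathcal S\subset\mathcal T\times U^*$ for some $U$. By (8), (9) and Lemma 2(iii), there is $\delta\in(0,1)$ with $(1-\delta)I_\tau(u)\ge J_\tau(\lambda_1r_\tau)$ on $\mathcal S$. Thus Proposition 1(i) applies.

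As $\hat\gamma_\tau>0$, the inequality $|\hat\gamma_\tau-\gamma(x)|>\lambda_3r_\tau$ implies $E_\tau(u)$ for some $(\tau,u)\in\mathcal S$. The left-hand side of (3) is therefore at most $\lambda_3$ almost surely.

*Lower bound.* Let $0<\lambda_1<\lambda_2<\lambda^*$, so that the series at $\lambda_2$ diverges. Choose $u_\tau$ as follows.

- If $|b_\tau|\ge\lambda_1r_\tau$, take $u_\tau\neq0$ with the sign of $b_\tau$, so small that $|u_\tau|\le1/2$ and $I_\tau(u_\tau)\le1$.
- Otherwise take $u_\tau=u_\tau^\pm(\lambda_1)$, with the sign that attains the minimum in (8) at $\lambda_2$.

If the minus sign is chosen in the second case, then $\lambda_2r_\tau<\gamma(x)$, so $1+u_\tau\ge(1-\lambda_1/\lambda_2)\gamma(x)/\gamma_\tau$. All the $u_\tau$ therefore lie in one set $U^*$. By (9) and Lemma 2(iii), there is $\delta\in(0,1)$ such that

$$
(1+\delta)I_\tau(u_\tau)\le J_\tau(\lambda_2r_\tau)+2.
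$$

Thus Proposition 1(ii) applies. In both cases $E_\tau(u_\tau)$ implies $|\hat\gamma_\tau-\gamma(x)|\ge\lambda_1r_\tau$, so the left-hand side of (3) is at least $\lambda_1$ almost surely. This proves (3).

If $r_\tau\to0$, then (8) and Lemma 2(ii) show that $J_\tau(\lambda r_\tau)$ equals (4) multiplied by $1+o(1)$. Replacing $\lambda$ by $\lambda'>\lambda$ multiplies (4) by at least $(\lambda'/\lambda)^2$. Hence the factor $1+o(1)$ does not affect the infimum. ∎

**Proof of Theorem 1.** Take $r_\tau=1$ and $0<\lambda\le\min_\Omega\gamma/2$. Then $u_\tau^\pm(\lambda)=\pm\lambda/\gamma(x)+o(1)$. By (8) and Lemma 2(i), $c\lambda^2k_\tau\le J_\tau(\lambda)\le C\lambda^2k_\tau$ for large $n$, with $c,C$ independent of $\lambda$. So the right-hand side of (3) vanishes exactly when (2) holds.

The last assertion follows from the implication

$$
k_\tau\ge1\text{ on }\mathcal T\quad\Longrightarrow\quad\Sigma(\lambda\ell_\tau)<\infty\text{ for all }\lambda>1.\tag{10}
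$$

To prove it, note that $k_\tau\ge1$ and Lemma 1(i) give $\omega\le Cn^C$. Thus $\mathcal T$ meets at most $Cj2^{ld}$ cells with given indices $j,l$. On these cells $e^{-\ell_\tau}\le Cj^{-2}2^{-ld}$. Finally, $\sum_{j\ge1,\,l\ge0}j^{1-2\lambda}2^{ld(1-\lambda)}<\infty$. ∎

**Proof of Corollary 1.** Take $r_\tau=|b_\tau|+\sigma_\tau\sqrt{2\ell_\tau}$, which tends to $0$. For $\lambda>1$, (4) is at least $\lambda^2\ell_\tau$, so (10) gives the upper bound.

For $\lambda\le1$, (4) is at most $\ell_\tau$. Under the additional assumption, $\mathcal T_n$ meets at least $cjh_n^{-d}$ cells when $n=2^j$. Each contributes at least $ch_n^dj^{-2}$ to $\Sigma(\ell_\tau)$. Since $\sum_j1/j=\infty$, this series diverges, and equality follows. ∎

**Proof of Theorem 3.** Here $\ell_\tau/\ell_n\to1$. The set $\Omega$ contains $N_n\asymp h_n^{-d}$ points whose balls of radius $h_n$ are disjoint, and $\log N_n/\ell_n\to1$.

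(i) Corollary 1 gives the upper bound. For $\lambda\in(0,1)$, take $u=\pm\lambda\sigma_\tau\sqrt{2\ell_n}/\gamma_\tau$, with the sign chosen so that $ub_\tau\ge0$. By Lemma 2(ii), $I_\tau(u)/\ell_n\to\lambda^2$. On $E_\tau(u)$ the error is at least $|b_\tau|+\lambda\sigma_\tau\sqrt{2\ell_n}$. By Proposition 2, the lower limit is at least $\lambda$.

(ii) By Lemma 2, $\iota_1$ is strictly increasing on $[0,\infty)$, with limits $0$ at $0$ and $\mathrm{Leb}\{K>0\}$ at infinity. This proves the assertions about $u_\kappa$. Lemma 2(v) gives $I_\tau(u)/\ell_n\to\kappa\iota_1(u)$ for each fixed $u>0$.

If $u<u_\kappa$, this limit is less than $1$, and Proposition 2 shows that the lower limit of the relative error is at least $u$. If $u_\kappa<u<\lambda$, the limit exceeds $1$. By (8) and Lemma 2(iii)–(iv), $J_\tau(\lambda\gamma(x))\ge I_\tau(u)$ for large $n$. Then (10) and Theorem 2, with $r_\tau=\gamma(x)$, bound the upper limit by $\lambda$. ∎

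**Proof of Corollary 2.** Since $nh_n^d\to\infty$, we have $\ell_\tau=O(\log n)$. Hence $k_\tau/\ell_\tau\to\infty$ and $v_n(x)\sigma_\tau\sqrt{\ell_\tau}=O(1)$. Sufficiency in (i) follows from Corollary 1. If $\limsup_n\sup_\Omega v_n|b_\tau|=\infty$, then for each $\lambda$, $J_\tau(\lambda/v_n(x))$ vanishes somewhere in infinitely many cells. The upper limit in Theorem 2, with $r_\tau=1/v_n(x)$, is then infinite.

In (ii), $v_n(x)(|b_\tau|+\sigma_\tau\sqrt{2\ell_\tau})$ converges uniformly to $\sqrt{2da}\,\|K\|_2\gamma(x)/\sqrt{f(x)}$. Corollary 1 gives the upper bound, which settles the case $a=0$. If $a>0$, apply Theorem 3(i) to closed balls in $\Omega$ on which $\gamma/\sqrt f$ is arbitrarily close to its maximum. ∎

## Appendix: Auxiliary results and proofs

Write $\bar\theta=1/\|K\|_\infty$ and $V_\tau^+=B(x,2h)\times(\omega/e,\infty)$. We begin by comparing the log-excesses with exponential variables.

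**Lemma 1.** *Let $\beta\in(0,1)$ and $M>0$.*

*(i) As $y\to\infty$,*

$$
\sup_{z\in\Omega'}\sup_{w\ge-1}e^{\beta w/\gamma(z)}\Big|\frac{\bar F(ye^w|z)}{\bar F(y|z)}-e^{-w/\gamma(z)}\Big|\to0.
$$

*In particular, $\bar F(y'|z)\le C(y/y')^c\bar F(y|z)$ for large $y$ and $y'\ge y$, and $P(V_\tau)\asymp p_\tau\le Ch^d\omega^{-c}$.*

*(ii) We have $b_\tau\to0$. Under (A), the bound (5) holds for large $n$.*

*(iii) We have $\mathbb E[e^{\beta Z_\tau}\mathbb 1_{V_\tau^+}]\le C_\beta p_\tau$, and*

$$
\sup_{z\in B(x,2h)}\sup_{t\ge0}e^{\beta t}\big|\mathbb P(Z_\tau>t\,|\,X=z,Y>\omega)-e^{-t}\big|\to0.
$$

*(iv) Uniformly in $u\in U$ and $-M\le\theta\le\beta\bar\theta$,*

$$
p_\tau^{-1}\mathbb E(1-e^{\theta G_{\tau,u}})=\Phi_{q_\tau}(\theta,u)+o(1)\theta^2.
$$

**Proof of Lemma 1.** (i) For fixed $w$, the convergence is uniform in $z$ by (R). The ratios are monotone in $w$ and their limits are equicontinuous, so it is also uniform for bounded $w$. Let $\beta<\beta'<1$. For large $y$ we have $\bar F(ey|z)\le e^{-\beta'/\gamma(z)}\bar F(y|z)$ on $\Omega'$. By iteration, the ratio is at most $e^{-\beta'(w-1)/\gamma(z)}$ for $w\ge0$, which deals with large $w$. The stated consequences follow, using (T) for $P(V_\tau)$.

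(ii) The number $\gamma_\tau$ is a weighted average, over $z\in B(x,h)$, of

$$
\int_0^\infty\frac{\bar F(\omega e^w|z)}{\bar F(\omega|z)}\,dw.
$$

By (i), this integral is $\gamma(z)+o(1)$ uniformly. Since $\gamma$ is uniformly continuous, $b_\tau\to0$. Under (A), the integral lies between the two numbers $(1/\gamma(z)\pm\bar\alpha(\omega|z))^{-1}$, which gives (5).

(iii) Apply (i) with $\beta'>\beta$ and $w=\gamma_\tau t$, and use that $\gamma_\tau/\gamma(z)\to1$ uniformly on $B(x,2h)$. This proves the convergence. The moment bound follows from the convergence with a larger $\beta$, from (i) at $w=-1$, and from (T).

(iv) The functions $\theta\mapsto p_\tau^{-1}\mathbb E(1-e^{\theta G_{\tau,u}})$ and $\Phi_{q_\tau}(\cdot,u)$ vanish at $0$, and by (6) they have the same derivative there. Their second derivatives are obtained by integrating

$$
\psi_v(t)=-K^2(v)(t-1-u)^2e^{\theta K(v)(t-1-u)}
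$$

in $t$, and then against $q_\tau(v)dv$. The first integration uses the law of $Z_\tau$ given $X=x-hv$ and $Y>\omega$ in one case, and the law of $\xi$ in the other. We have $|\psi_v'(t)|\le Ce^{\beta't}$ for some $\beta'<1$. Integration by parts and (iii) show that the second derivatives differ by $o(1)$, uniformly. ∎

The next lemma lists the properties of the rate function.

**Lemma 2.** *The following hold uniformly over measurable $q,q':B\to[1/D,D]$ and $u\in U^*$.*

*(i) We have $\iota_q(0)=0$ and $\iota_q(u)\asymp u^2$. The supremum is attained at some $\theta_q(u)\le\bar\theta$ with $\theta_q(u)/u\asymp1$.*

*(ii) As $u\to0$, $\iota_q(u)\sim u^2(\int Kq)^2/(2\int K^2q)$.*

*(iii) For $\lambda\ge1$, $\iota_q(\lambda u)\ge\big(1+c\min(\lambda-1,1)\big)\iota_q(u)$.*

*(iv) If $0<u<1$, then $\iota_q(-u)\ge\iota_q(u)$. Also, $\iota_1(t)\to\mathrm{Leb}\{K>0\}$ as $t\to\infty$.*

*(v) $|\iota_q(u)-\iota_{q'}(u)|\le C\sup_B|q-q'|$.*

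**Proof of Lemma 2.** Jensen's inequality gives $\iota_q(0)=0$. The function $\Phi=\Phi_q(\cdot,u)$ is concave and upper semicontinuous. It is smooth on $(-\infty,\bar\theta)$ and equals $-\infty$ on $(\bar\theta,\infty)$. We have $\Phi(0)=0$, $\Phi'(0)=u\int Kq$ and

$$
-\Phi''(\theta)=\int_B\mathbb E\big[K^2(\xi-1-u)^2e^{\theta K(\xi-1-u)}\big]q\ge c.
$$

For the inequality, restrict the expectation to $\{\theta(\xi-1-u)\ge0\}$. Thus $\Phi(\theta)\le\theta u\int Kq-c\theta^2$. A maximiser $\theta_q(u)$ therefore exists, with $0\le\theta_q(u)/u\le C$ and $\iota_q(u)\le Cu\theta_q(u)$.

Since $-\Phi''\le C$ on $[-\bar\theta/2,\bar\theta/2]$, taking $\theta$ to be a small multiple of $u$ gives $\iota_q(u)\ge cu^2$. This proves (i). Part (ii) follows because $-\Phi''(\theta)\to\int K^2q$ uniformly as $(\theta,u)\to0$.

For (iii), let $\theta=\theta_q(u)$. Then

$$
\Phi_q(\theta,\lambda u)-\iota_q(u)=\int_B\mathbb Ee^{\theta K(\xi-1-u)}\big(1-e^{-(\lambda-1)\theta uK}\big)q.
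$$

By Jensen's inequality the expectation is at least $e^{-\theta uK}\ge c$. As $\theta u\asymp u^2$, the integral is at least $c\min(\lambda-1,1)u^2$. Now use (i).

For $y\ge0$ we have $\mathbb Ee^{y(\xi-1)}\ge\mathbb Ee^{-y(\xi-1)}$, because $(1+y)/(1-y)\ge e^{2y}$ on $[0,1)$. Hence $\Phi_q(-\theta,-u)\ge\Phi_q(\theta,u)$ for $\theta\ge0$, which gives the inequality in (iv). The limit follows from $\Phi_1(\bar\theta/2,t)\le\iota_1(t)\le\mathrm{Leb}\{K>0\}$ and dominated convergence.

Finally, at $\theta=\theta_q(u)$ we have $\int_B\mathbb Ee^{\theta K(\xi-1-u)}q\le\int_Bq$. Hence $\Phi_{q'}(\theta,u)\ge\iota_q(u)-C\sup_B|q-q'|$. Exchanging $q$ and $q'$ proves (v). ∎

The upper bound over a cell uses two known inequalities. Let $\mathcal G$ be a countable class of measurable functions, and put $S_n(g)=\sum_{i\le n}(g(X_i,Y_i)-\mathbb Eg)$ and $\|S_n\|=\sup_{\mathcal G}|S_n(g)|$. Fix $M>0$, and say that $g$ has *size* $s$ if $\mathbb E|g|^m\le\frac{m!}2s^2M^{m-2}$ for all integers $m\ge2$.

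Suppose that every $g\in\mathcal G$ has size $s$. Suppose also that, for each $w>0$, $\mathcal G$ is covered by $e^{\mathcal H(w)}<\infty$ brackets $[g_1,g_2]$ with $g_2-g_1$ of size $w$. Theorem 6.8 of Massart [16], in tail form and applied to $\mathcal G$ and $-\mathcal G$, gives an absolute constant $C_0$ such that, for $y>0$,

$$
\mathbb P\Big(\|S_n\|>C_0\Big\{\sqrt n\int_0^s\sqrt{\mathcal H(w)}\,dw+(M+s)\mathcal H(s)+s\sqrt{ny}+My\Big\}\Big)\le2e^{-y}.\tag{11}
$$

Etemadi's inequality [8] gives

$$
\mathbb P\big(\max_{n\le N}\|S_n\|>4y\big)\le4\max_{n\le N}\mathbb P(\|S_n\|>y).\tag{12}
$$

**Lemma 3.** *Let $\delta\in(0,1)$. There is $C_\delta$ such that, for every cell $\Gamma$ whose sample sizes are large enough and every $\mathcal S\subset(\Gamma\cap\mathcal T)\times U^*$,*

$$
\mathbb P\Big(\bigcup_{(\tau,u)\in\mathcal S}E_\tau(u)\Big)\le C_\delta\exp\Big(-(1-\delta)\inf_{\mathcal S}I_\tau(u)\Big).
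$$

**Proof of Lemma 3.** *Reduction to one configuration.* Let $\zeta\in(0,\delta/8)$, to be chosen. Split $\mathcal S$ into a number of parts bounded in terms of $\zeta$, so that on each part $u$ has constant sign and any two configurations $\tau$ and $\tau_0=(n_0,x_0,h_0,\omega_0)$ satisfy $|n/n_0-1|<\zeta$ and

$$
\frac{\|x-x_0\|}{h_0}<\zeta,\qquad\Big|\frac h{h_0}-1\Big|<\zeta,\qquad\Big|\log\frac\omega{\omega_0}\Big|<\zeta,\qquad\Big|\frac{\gamma_\tau}{\gamma_{\tau_0}}-1\Big|<\zeta.\tag{13}
$$

The last inequality is automatic for large $n$, by Lemma 1(ii) and the continuity of $\gamma$. It suffices to treat one part.

If $\inf|u|=0$ on this part, then $\inf I_\tau(u)=0$ and there is nothing to prove. Otherwise fix a pair $(\tau_0,u_0)$ in it with $(1-\zeta)|u_0|\le\inf|u|$. Write $p=p_{\tau_0}$, $k=k_{\tau_0}$ and $I=I_{\tau_0}(u_0)\asymp ku_0^2$. We shall bound the probability of the union by $C_\delta e^{-(1-\delta)I}$. Set

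$$
g_0=\operatorname{sign}(u_0)\,G_{\tau_0,u_0},\qquad g_\tau=\operatorname{sign}(u_0)\,G_{\tau,(1-\zeta)u_0}.
$$

The event $E_\tau(u)$ implies $\sum_{i\le n}g_\tau(X_i,Y_i)\ge0$.

Let $H=(1+Z_{\tau_0})\mathbb 1_{V_{\tau_0}^+}$ and $R=B(x_0,2h_0)\times(\omega_0e^{-\zeta},\omega_0e^\zeta]$. By (K), (T), (13) and Lemma 1, for large $n$ and all integers $m\ge1$,

$$
|g_\tau-g_0|+|W_\tau-W_{\tau_0}|\le\Delta:=C(\zeta^{\eta_K}H+\mathbb 1_R),\qquad\mathbb EH^m\le m!\,C^mp,\qquad P(R)\le C\zeta p.\tag{14}
$$

Here and in the rest of this proof, $C$ does not depend on $\zeta$.

Let $\beta=1-\delta/4$ and $\theta=\beta|\theta_{q_{\tau_0}}(u_0)|$. Concavity, Lemma 1(iv) and Lemma 2(i) give, for large $n$,

$$
\mathbb Ee^{\theta g_0}\le1-(1-\delta/2)I/n_0.\tag{15}
$$

Suppose that a function $g$ satisfies $\mathbb Ee^{\theta g}\le1-(1-3\delta/4)I/n_0$. Then $\exp(\theta\sum_{i\le n}g(X_i,Y_i))$ is a positive supermartingale, and its maximal inequality yields

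$$
\mathbb P\Big(\exists n\ge(1-\zeta)n_0:\sum_{i\le n}g(X_i,Y_i)\ge-y\Big)\le e^{\theta y-(1-7\delta/8)I}.\tag{16}
$$

Fix $\varepsilon>0$, a small multiple of $\delta$, such that $2\varepsilon\theta k|u_0|\le\delta I/8$. We distinguish two cases according to a constant $u_*>0$ chosen below.

*Case $|u_0|\le u_*$.* By (6) and (14), $n|\mathbb E(g_\tau-g_0)|\le C\zeta^{\eta_K}k|u_0|$, which is at most $\varepsilon k|u_0|$ for small $\zeta$. Apply (16) with $g=g_0$ and $y=2\varepsilon k|u_0|$. The probability of the union is then at most

$$
e^{-(1-\delta)I}+\mathbb P\Big(\max_{n\le2n_0}\|S_n\|>\varepsilon k|u_0|\Big).\tag{17}
$$

Here $\mathcal G$ is the class of functions $g_\tau-g_0$ obtained by letting $(x,h,\omega,\gamma_\tau)$ range as free parameters over the open set (13). These functions are bounded in absolute value by $\Delta$. They are right-continuous in $\omega$ and continuous in the other parameters, so the supremum may be restricted to rational parameters.

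Let $a\in(0,1]$. Cut the range of $(x/h_0,h/h_0,\log\omega,\gamma_\tau)$ into boxes of side $a^{1/\eta_K}$. Using quantiles, also cut the range of $\omega$ into at most $C/a^2$ intervals $[y',y'')$ for which $R'=V_{\tau_0}^+\cap\{y'<Y<y''\}$ has probability at most $a^2p$. Two functions whose parameters share a box and an interval differ by at most $C(aH+\mathbb 1_{R'})$.

By (14), the conditions for (11) therefore hold with

$$
M=C,\qquad s=\varsigma\sqrt p,\qquad \mathcal H(w)\le C\log(C\sqrt p/w)\ \text{ for }w\le\sqrt p,
$$

where $\varsigma=C\zeta^{\eta_K/2}$ is at most $1$ for small $\zeta$. Use (11) with $y=I$, and then (12). With probability at least $1-8e^{-I}$,

$$
\frac{\max_{n\le2n_0}\|S_n\|}{k|u_0|}\le C\,\frac{\sqrt k+\log(C/\varsigma)+\varsigma\sqrt{kI}+I}{k|u_0|}\le C\Big(\frac1{\sqrt I}+\frac{\log(C/\varsigma)}I+\varsigma+u_*\Big).
$$

Choose $u_*$ with $Cu_*\le\varepsilon/3$, which does not involve $\zeta$. Require $\zeta$ to be so small that $C\varsigma\le\varepsilon/3$. Once $\zeta$ is fixed, the right-hand side is at most $\varepsilon$ whenever $I$ exceeds a constant, and (17) is then at most $9e^{-(1-\delta)I}$. Smaller values of $I$ are covered by enlarging $C_\delta$.

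*Case $|u_0|>u_*$.* We have $g_\tau\le g:=g_0+\Delta$ and $\theta g\le C+(\beta+C\zeta^{\eta_K})Z_{\tau_0}$. For small $\zeta$, Lemma 1(iii) and (14) give

$$
\mathbb Ee^{\theta g}-\mathbb Ee^{\theta g_0}\le\theta\,\mathbb E[\Delta e^{\theta g}]\le C_\beta\zeta^{\eta_K}p.
$$

Since $I/n_0\ge cu_*^2p$, this is at most $\delta I/(4n_0)$ for small $\zeta$. By (15), we may apply (16) to $g$ with $y=0$, which bounds the probability of the union by $e^{-(1-\delta)I}$. Choosing $\zeta$ small enough for both cases completes the proof. ∎

The lower bounds rest on a change of measure. We truncate the exponential tilt, because the maximiser $\theta_q(u)$ may equal the endpoint $\bar\theta$.

**Lemma 4.** *Let $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$ such that the following hold for large $n$, all $\tau\in\mathcal T_n$ and all $u\in U^*$, with $I=I_\tau(u)$.*

*(i) There is a function $\phi$ with $|\phi|\le C_\delta|u|\mathbb 1_{V_\tau}$ such that $\Lambda=\prod_{i\le n}\big(e^{\phi(X_i,Y_i)}/\mathbb Ee^\phi\big)$ satisfies*

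$$
\mathbb E\big[\Lambda\mathbb 1_{E_\tau(u)}\mathbb 1_{\{\Lambda\le e^{(1+\delta)I}\}}\big]\ge1-C_\delta/I.
$$

*(ii) $\mathbb P(E_\tau(u))\ge c_\delta e^{-(1+\delta)I}$.*

**Proof of Lemma 4.** We drop the indices $\tau,u$ and write $\iota=I/k$. For $T\ge\max U+3$, define

$$
\Psi(\theta)=p^{-1}\mathbb E\big[(1-e^{\theta G})\mathbb 1_{\{Z\le T\}}-\theta G\mathbb 1_{\{Z>T\}}\big],\qquad\theta\in\mathbb R.
$$

Then $\Psi(0)=0$, $\Psi'(0)=u\int Kq$ and $-\Psi''(\theta)=p^{-1}\mathbb E[G^2e^{\theta G}\mathbb 1_{\{Z\le T\}}]$.

By Lemma 1(iii), given $X\in B(x,h)$ and $Y>\omega$, the variable $Z$ falls in each of $[0,(1+\min U)/2]$ and $(\max U+2,\max U+3]$ with probability at least $c$, whatever the value of $X$. On one of these intervals $\theta G\ge0$. Hence $-\Psi''\ge c$ on $\mathbb R$, with $c$ independent of $T$. Also $-\Psi''\le C_T$ on any fixed bounded set. The maximiser $\theta_1$ of $\Psi$ therefore satisfies $c_T\le\theta_1/u\le C$.

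We claim that $T$ can be fixed so that, for large $n$,

$$
\Psi(\theta_1)\le(1+\delta/4)\iota.\tag{18}
$$

Fix $\beta<1$ with $\beta^{-2}<1+\delta/4$. For large $n$, the event $\{W\ge\sqrt\beta\|K\|_\infty,\ T-1<Z\le T\}$ has probability at least $c_\beta pe^{-T}$. Since $G\ge0$ on $\{Z>T\}$, it follows that

$$
\Psi(\bar\theta/\beta)\le C-c_\beta e^{T(\beta^{-1/2}-1)},
$$

which is negative for large $T$. By concavity, $\theta_1<\bar\theta/\beta$, so $\theta_2=\beta^2\theta_1<\beta\bar\theta$. Concavity, the inequality $e^y-1-y\le y^2e^{y_+}$ and Lemma 1(iv) now give

$$
\beta^2\Psi(\theta_1)\le\Psi(\theta_2)\le\iota+o(1)u^2+Cu^2p^{-1}\mathbb E\big[Z^2e^{\beta Z}\mathbb 1_V\mathbb 1_{\{Z>T\}}\big].
$$

By Lemma 1(iii), the last term is an arbitrarily small multiple of $u^2$ when $T$ is large. As $\iota\asymp u^2$, (18) follows.

With this $T$, let $\theta=(1+\zeta)\theta_1$ for some $\zeta\in(0,1)$, and put $\phi=\theta G\mathbb 1_{\{Z\le T\}}$. Then $|\phi|\le C_T|u|\mathbb 1_V$. The bounds on $\Psi''$ give $c_T\zeta\le-\Psi'(\theta)/u\le C_T\zeta$. By (18), we may fix $\zeta$ so small that

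$$
p^{-1}\mathbb E[\phi e^\phi-e^\phi+1]=\Psi(\theta)-\theta\Psi'(\theta)\le(1+\delta/2)\iota.
$$

Moreover,

$$
p^{-1}\mathbb E[uGe^\phi]=-u\Psi'(\theta)\ge c_\delta u^2.
$$

Under $\mathbb Q=\Lambda\cdot\mathbb P$, the first $n$ observations are i.i.d. with density $e^\phi/\mu$ relative to $P$, where $\mu=\mathbb Ee^\phi=1+O(p)\to1$. Using $\mu\log\mu\ge\mu-1$, we obtain for large $n$

$$
\mathbb E_{\mathbb Q}\log\Lambda=\frac n\mu\big(\mathbb E[\phi e^\phi]-\mu\log\mu\big)\le(1+3\delta/4)I,\qquad\mathbb E_{\mathbb Q}\Big[u\sum_{i\le n}G(X_i,Y_i)\Big]\ge c_\delta I.
$$

Both $\log\Lambda$ and $u\sum_{i\le n}G(X_i,Y_i)$ have $\mathbb Q$-variance at most $C_\delta ku^2$, and $ku^2\asymp I$. Two applications of Chebyshev's inequality prove (i).

If $I\ge2C_\delta$, then (i) gives $\mathbb P(E_\tau(u))\ge\frac12e^{-(1+\delta)I}$. If $I<2C_\delta$, we only need to bound $\mathbb P(E_\tau(u))$ away from $0$. Put $u'=\operatorname{sign}(u)M/\sqrt k$. By Lemma 2(i), we can choose the constant $M$ so that $2C_\delta\le I_\tau(u')\le CM^2$ whenever $u'\in U$.

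If $u'\in U$, then $|u'|>|u|$ by Lemma 2(iii). So $E_\tau(u')\subset E_\tau(u)$, and the bound just proved applies to $u'$. If $u'\notin U$, then $k\le CM^2$ and $\mathbb P(E_\tau(u))\ge(1-P(V))^n\ge c_\delta$. This proves (ii). ∎

The last lemma shows that a configuration overlaps appreciably with only a few cells.

**Lemma 5.** *For $\tau,\tau'\in\mathcal T$, with $\tau'=(n',x',h',\omega')$, let*

$$
\pi(\tau,\tau')=\frac{n\wedge n'}{\sqrt{k_\tau k_{\tau'}}}\big\{P(V_\tau\cap V_{\tau'})+P(V_\tau)P(V_{\tau'})\big\}.
$$

*For each $\tau$ and $t\ge1$, the configurations $\tau'$ with $\pi(\tau,\tau')\ge1/t$ lie in at most $Ct^C$ cells.*

**Proof of Lemma 5.** Write $\langle a,a'\rangle=(a\wedge a')/(a\vee a')$. For $z\in B(x,h)\cap B(x',h')$, Lemma 1(i) and (T) give

$$
f(z)\bar F(\omega\vee\omega'|z)\le C\langle\omega,\omega'\rangle^c f(z)\sqrt{\bar F(\omega|z)\bar F(\omega'|z)}\le C\langle\omega,\omega'\rangle^c\sqrt{\frac{p_\tau p_{\tau'}}{(hh')^d}}.
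$$

The intersection of the two balls has volume at most $C(h\wedge h')^d$. Also, $P(V_\tau)P(V_{\tau'})/\sqrt{p_\tau p_{\tau'}}\le C\sqrt{p_{\tau'}}\le Ch'^{d/2}\omega'^{-c}$. Therefore

$$
\pi(\tau,\tau')\le C\langle n,n'\rangle^{1/2}\Big(\langle h,h'\rangle^{d/2}\langle\omega,\omega'\rangle^c\,\mathbb 1_{\{\|x-x'\|\le h+h'\}}+h'^{d/2}\omega'^{-c}\Big).
$$

If $\pi(\tau,\tau')\ge1/t$, then one of the following holds with $M=Ct^C$.

- The ratios $\langle n,n'\rangle$, $\langle h,h'\rangle$ and $\langle\omega,\omega'\rangle$ are all at least $1/M$, and $\|x-x'\|\le Mh'$.
- The numbers $\langle n,n'\rangle$, $h'$ and $1/\omega'$ are all at least $1/M$.

In either case, each of the first three indices of the cell of $\tau'$ takes at most $C\log(2M)$ values. Given these, the spatial index takes at most $CM^d$ values; in the second case this uses the boundedness of $\Omega$. ∎
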